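# Ricci curvature and the sample size needed to find the dimension of a smooth manifold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Methods that find the dimension $d$ of a manifold by comparing nearby observations need a sample size exponential in $d$. We show that for smooth manifolds the true cost is governed by Ricci curvature. Consider distributions on closed connected submanifolds of $\mathbb R^D$ that are Gevrey smooth at unit scale, have diameter at most $K$, and have weighted Ricci curvature at least $-\kappa$. For $K_0\le K\le D^{1/20}$ and $\kappa K^2\le D$, the minimax sample size $n^*$ for exact recovery of $d$ satisfies
$$cK^2(\kappa+\log D)\le \log n^*\le CK^2(\kappa+\log^7D).$$
Gaussian noise of unknown level is allowed, with length up to order $\log^{-3/2}D$. Under nonnegative curvature and bounded diameter, quasi-polynomially many observations therefore suffice, even when $d$ is proportional to $D$. The main tool is a log-Sobolev inequality for heat kernels with a matrix weight of mean trace $O(K^2\log d)$. The estimator is not computationally efficient.

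## 1. Introduction

Draw $n$ points uniformly from the unit sphere $S^d$. With high probability all pairwise distances equal $\sqrt2+O(\sqrt{\log n/d})$. Unless $n$ is exponential in $d$, no observation has a neighbor. For the round sphere this does no harm, because principal components reveal $d$. Now bend the sphere smoothly inside a larger space. Principal components no longer give the answer, and there is still no small window in which to look for a tangent plane.

Wang and Marron (2008) proposed reading dimension from all scales between the smallest and the largest pairwise distance, without knowing the noise level. For the bent sphere that range collapses to a single coarse scale. This paper asks when such data nevertheless determine the dimension, and answers the question for smooth manifolds.

We take the scale of smoothness as the unit of length. Let $K$ bound the intrinsic diameter, and let $-\kappa$ bound from below the Bakry–Émery Ricci curvature, which is the ordinary Ricci curvature for uniform sampling. In the setting of the abstract, Theorem 3.6 gives
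$$\log n^*\asymp \kappa K^2\qquad\text{whenever }\kappa\ge\log^7D,$$
and $\log n^*\asymp K^2$ up to powers of $\log D$ for smaller $\kappa$. The dimension $d$ does not appear. Smoothness alone permits $\kappa$ of order $d$, and this accounts for the familiar exponential cost. Theorem 3.5 gives an upper bound under finitely many derivatives.

Earlier estimators are mostly of two kinds. Eigenvalue methods apply principal components locally or at several scales (Fukunaga and Olsen 1971; Little, Maggioni and Rosasco 2017). Geometric methods use distances or angles (Grassberger and Procaccia 1983; Levina and Bickel 2005; Wang and Marron 2008). Erba, Gherardi and Rotondo (2019) treat undersampled data by fitting the distance distribution of a sphere, without a guarantee over curved manifolds.

Finite sample guarantees are given by Kim, Rinaldo and Wasserman (2019), Block et al. (2022), and Grillet and Souto (2022). Their sample sizes grow at least exponentially in $d$, which Block et al. consider probably unavoidable. Narayanan and Mitter (2010) prove an exponential lower bound for fitting a manifold. Smaller sample sizes are known for learning distributions in parametric families (Bai, Ma and Risteski 2019) and for certain Euclidean mixtures (arXiv:2612.27425).

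Our main geometric step is Theorem 2.2. One consequence is that every 1-Lipschitz image in Hilbert space of a manifold with nonnegative Ricci curvature is captured, to root mean square error $\epsilon$, by $\exp(CK^2\epsilon^{-2}\log^2d)$ principal components. Matrix-weighted inequalities for log-concave measures in Euclidean space are due to Kolesnikov and Milman (2016) and Fathi (2019), among others. Their constructions use the affine structure. Our proof is closer to stochastic localization (Eldan 2013) and the $H^{-1}$ estimates of Klartag and Lehec (2022), with the heat kernel replacing Gaussian tilts.

Section 1.1 recalls the classical obstruction. Section 2 develops the scale space and proves the inequality. Section 3 defines the model, bounds its entropy and constructs the estimator. Section 4 gives examples, two of which prove the lower bounds. Section 5 discusses what remains open.

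Throughout, $c$ and $C$ are positive absolute constants unless stated otherwise. Derivatives are measured in operator norm, $\mathbb B(x,\varrho)$ is a closed Euclidean ball, and $W_1$ is the Wasserstein distance.

### *1.1. The Eckmann–Ruelle bound*

To measure a correlation slope at a fraction $\varrho$ of the diameter, one needs pairs of observations that close. There are about $n^2\varrho^d$ such pairs. Eckmann and Ruelle (1992) concluded that such methods require
$$\log n\gtrsim \tfrac d2\log(1/\varrho).$$
Example 3 shows that an exponential requirement applies to every method when $\kappa K^2$ is of order $d$. For the smooth manifolds considered here with $\kappa=0$, and with $\varrho=1/K$, the right side should be replaced by $\varrho^{-2}$, up to powers of $\log D$.

## 2. Scale space by diffusion

Let $M$ be a closed connected Riemannian manifold of dimension $d$ and diameter at most $K$. Let $\mu=e^{-V}\mathrm{vol}$ be a probability measure with $V$ smooth and
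$$\mathrm{Ric}+\nabla^2V\ge-\kappa,\qquad\kappa\ge0. \tag{1}$$
Write $\mathcal L=\Delta_M-\nabla V\cdot\nabla$ and $P_t=e^{t\mathcal L}$, and let $p_t$ be the heat kernel with respect to $\mu$. Our window at $z$ with scale parameter $t$ is the measure $\nu_{z,t}=p_t(z,\cdot)\mu$.

Put $\mathrm{Ent}_\nu f=\int f\log(f/\int f\,d\nu)\,d\nu$. For $0<t\le1/(4\kappa)$, smooth $f>0$ and $y,z\in M$,
$$|\nabla P_tf|^2\le2(P_t|\nabla f|)^2, \tag{2}$$
$$\frac t2\,\frac{|\nabla P_tf|^2}{P_tf}(z)\le \mathrm{Ent}_{\nu_{z,t}}f\le2t\int\frac{|\nabla f|^2}{f}\,d\nu_{z,t}, \tag{3}$$
$$(P_tf(z))^2\le e^{K^2/t}P_t(f^2)(y). \tag{4}$$
These are the Bakry–Émery estimates and F.-Y. Wang's Harnack inequality, with rounded constants (Bakry, Gentil and Ledoux 2014, Sections 5.5 and 5.6).

We use three standard consequences. The measure $\nu_{z,t}$ has Poincaré constant at most $4t$. Under it, a 1-Lipschitz function exceeds its mean by $v$ with probability at most $e^{-v^2/8t}$. Finally, $P_t$ increases intrinsic $W_1$ distances by a factor of at most 2.

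**Lemma 2.1.** *For $0<s\le1/(4\kappa)$, we have $p_s\le e^{2K^2/s}$ and $|\nabla_z\log p_s(z,x)|\le6K/s$.*

*Proof.* Integrating (4) in $y$ gives $\|p_t(z,\cdot)\|_{L^2(\mu)}^2\le e^{K^2/t}$. Taking $t=s/2$ and using Cauchy–Schwarz gives the first bound.

For the second we use the argument of Hamilton (1993). Fix $x$ and put $\varphi=4K^2/s-\log p_s(\cdot,x)$. Apply the left side of (3) at time $s/2$ to $f=p_{s/2}(\cdot,x)\le e^{4K^2/s}$. This gives $\frac s4|\nabla\varphi|^2\le\varphi$, so $\sqrt\varphi$ is $s^{-1/2}$-Lipschitz. At some point $p_s(\cdot,x)\ge1$, and there $\sqrt\varphi\le2K/\sqrt s$. Hence $\sqrt\varphi\le3K/\sqrt s$ everywhere, and $|\nabla\varphi|\le6K/s$. ∎

Inequality (3) gives every direction the weight $2t$, so its weight has trace $2td$. The next theorem shows that each doubling of scale adds only $O(K^2)$ to the trace that is needed.

**Theorem 2.2.** *Let $Q\ge\max(d,2)$, let $K^2/Q\le t\le\min(K^2,1/(4\kappa))$, and let $\nu=\nu_{o,t}$ for some $o\in M$. There is a smooth field $\tau\ge(2K^2/Q)I$ of symmetric operators on $TM$ such that, for all smooth $f>0$,*
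$$\mathrm{Ent}_\nu f\le\int\frac{\langle\tau\nabla f,\nabla f\rangle}{f}\,d\nu,\qquad \int\operatorname{tr}\tau\,d\nu\le150K^2\log Q. \tag{5}$$

*Proof.* Put $s_0=K^2/Q$. Differentiating $P_{t-s}(P_sf\log P_sf)(o)$ in $s$ gives
$$\mathrm{Ent}_\nu f=\int_0^t\!\!\int\frac{|\nabla P_sf|^2}{P_sf}(z)\,\nu_{o,t-s}(dz)\,ds. \tag{6}$$
By (2) and Cauchy–Schwarz, the times $s\le s_0$ contribute at most $2s_0\int|\nabla f|^2/f\,d\nu$.

Now fix $s\ge s_0$, a point $z$, and an orthonormal basis $(e_i)$ of $T_zM$. Let $w_i(x)$ be the derivative of $\log p_s(z,x)$ in $z$ along $e_i$. It has mean zero under $\nu_{z,s}$. Let $\psi_i$ solve the Poisson equation
$$\int fw_i\,d\nu_{z,s}=\int\langle\nabla f,\nabla\psi_i\rangle\,d\nu_{z,s}\qquad\text{for all }f.$$
This is the construction used for Stein kernels by Courtade, Fathi and Pananjady (2019). Taking $f=\psi_i$ and applying the Poincaré inequality gives
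$$\int|\nabla\psi_i|^2d\nu_{z,s}\le4s\int w_i^2\,d\nu_{z,s}.$$

The field $a_{z,s}=\sum_i\nabla\psi_i\otimes\nabla\psi_i$ does not depend on the basis, and is smooth in all variables by elliptic regularity. By Lemma 2.1,
$$\int\operatorname{tr}a_{z,s}\,d\nu_{z,s}\le4s(6K/s)^2=144K^2/s.$$
Since $\partial_{e_i}P_sf(z)=\int fw_i\,d\nu_{z,s}$, Cauchy–Schwarz gives
$$\frac{|\nabla P_sf|^2}{P_sf}(z)\le\int\frac{\langle a_{z,s}\nabla f,\nabla f\rangle}{f}\,d\nu_{z,s}.$$
Inserting this in (6) proves the first part of (5) with
$$\tau(x)=2s_0I+\frac1{p_t(o,x)}\int_{s_0}^t\!\!\int a_{z,s}(x)\,p_s(z,x)\,\nu_{o,t-s}(dz)\,ds.$$
Its mean trace is at most $2s_0d+144K^2\log(t/s_0)\le150K^2\log Q$. ∎

### *2.1. Number of effective coordinates*

Let $\mathcal E(f)=\int\langle\tau\nabla f,\nabla f\rangle\,d\nu$. Write $\lambda_j$ for the eigenvalues of this form on $L^2(\nu)$, and $S_u$ for its reversible Markov semigroup. We count eigenvalues by hypercontractivity, in the manner of Davies and Simon (1984) and Milman (2018).

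**Lemma 2.3.** *For every $\lambda\ge0$, $\ \#\{j:\lambda_j\le\lambda\}\le e^2(55Q)^{2\lambda}$.*

*Proof.* The map $f\mapsto F=f\sqrt{p_t(o,\cdot)}$ is unitary from $L^2(\nu)$ to $L^2(\mu)$. Lemma 2.1, together with $\tau\ge2s_0I$ and $t\ge s_0$, gives
$$s_0\int|\nabla F|^2d\mu\le\mathcal E(f)+18Q\int f^2d\nu.$$
By the min–max principle,
$$\operatorname{tr}S_2\le\operatorname{tr}S_1\le e^{18Q}\operatorname{tr}P_{s_0}\le e^{\Theta},\qquad\Theta=20Q.$$

Let $k_x$ be the transition density of $S_1$ from $x$ with respect to $\nu$, and let $q=1+1/\Theta$. Jensen's inequality under $k_x\nu$ gives $\|k_x\|_q^q\le\|k_x\|_2^{2/\Theta}$. By (5), $\mathrm{Ent}_\nu f^2\le4\mathcal E(f)$. Gross's theorem then says that $S_u$ is a contraction from $L^q$ to $L^2$ when $e^u(q-1)\ge1$. Take $u=\log\Theta$. Since $\|k_x\|_2\ge1$,
$$\operatorname{tr}S_{2+2u}=\int\|S_uk_x\|_2^2\,d\nu(x)\le\int\|k_x\|_2^{4/\Theta}d\nu(x)\le(\operatorname{tr}S_2)^{2/\Theta}\le e^2.$$
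The count is therefore at most $e^2(e\Theta)^{2\lambda}$. ∎

**Corollary 2.4.** *Suppose $\kappa=0$, $d\ge2$ and $0<\epsilon\le K$. There are real functions $f_1,\dots,f_N$ on $M$, with*
$$\log N\le C(K/\epsilon)^2\log^2d,$$
*such that every 1-Lipschitz map from $M$ to a Hilbert space is within $\epsilon$ in $L^2(\mu)$ of some $\sum_jf_jc_j$ with constant vectors $c_j$.*

*Proof.* Take $t=K^2$ and $Q=d$. Lemma 2.1 gives $\mu\le e^6\nu$. The energy $\mathcal E$ of the map, summed over coordinates, is at most $\int\operatorname{tr}\tau\,d\nu$. Keep the eigenfunctions with $\lambda_j\le150e^6(K/\epsilon)^2\log d$ and apply Lemma 2.3. ∎

## 3. Finding the dimension

We first define the model. We then show that it has a small net, although neither the manifold nor its intrinsic geometry is known. Finally we select an element of the net from noisy data.

### 3.1. Definition of the model

Let $K,B\ge1$ and $0\le\kappa\le D$. Put $\Lambda=e^8DKB$, and let $r$ be an integer with $8\le r\le\log\Lambda$. Let $\mathcal F$ consist of the $C^r$ functions $F:\mathbb R^D\to\mathbb R$ with
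$$\|\nabla^jF\|\le j!\,B^j,\qquad0\le j\le r. \tag{7}$$

**Definition 3.1.** The model $\mathcal M$ consists of all probability measures $\mu=e^{-V}\mathrm{vol}_M$ with the following properties.

- $M\subset\mathbb B(0,K)$ is a closed connected smooth submanifold of $\mathbb R^D$. Its dimension satisfies $1\le d<D$, its intrinsic diameter is at most $K$, and its reach is at least $1/2$.
- $V$ is smooth and (1) holds.
- Some $\Phi\in\mathcal F$ equals $\frac12\operatorname{dist}(\cdot,M)^2$ within distance $1/2$ of $M$ and is at least $1/8$ elsewhere.
- For some $U\in\mathcal F$, the function $V-D\cdot U$ is constant on $M$.

The *Gevrey model* with constant $A$ is defined in the same way, with (7) replaced by $\|\nabla^jF\|\le A^jj!^2$ for all $j\ge0$. This condition allows bump functions, so one part of the manifold does not determine the rest by continuation.

We observe $n$ independent copies of $Y=X+\sigma Z$. Here $X\sim\mu$, the vector $Z$ is an independent standard Gaussian in $\mathbb R^D$, and $\sigma\ge0$ is unknown.

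Fix $\Phi$ and $U$ for each $\mu$, and define on $\mathbb R^D$
$$\Pi=I-\nabla^2\Phi,\qquad b=-\nabla\Delta\Phi-D\,\Pi\nabla U.$$
On $M$, the matrix $\Pi$ is the tangent projection and $-\nabla\Delta\Phi$ is the mean curvature vector (Ambrosio and Soner 1996). Hence $\mathcal Lf=\operatorname{tr}(\Pi\nabla^2f)+b\cdot\nabla f$, and the diffusion with semigroup $P_t$ solves
$$dX_t=b(X_t)\,dt+\sqrt2\,\Pi(X_t)\,d\beta_t, \tag{8}$$
where $\beta$ is Brownian motion in $\mathbb R^D$.

We let $L$ be a sufficiently large absolute power of $\Lambda$. In particular, it bounds the sup norms and Lipschitz constants of $b$ and $\Pi$, the latter in Hilbert–Schmidt norm.

When $x,y\in M$ and $|x-y|\le1/2$, the reach bound makes their intrinsic distance at most $2|x-y|$ (Boissonnat, Lieutier and Wintraecken 2019, Lemma 3). For all $x,y\in M$ it is therefore at most $2K|x-y|$.

### 3.2. Entropy of the model

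Fix $a_1\ge1$. In the next lemma $C$ may depend on $a_1$. Put
$$\eta=\Lambda^{-a_1},\qquad\rho=\frac{\eta^{1/r}}{2B\sqrt r},\qquad H=CK^2B^2\Lambda^{C/r}\log^5\Lambda.$$

**Lemma 3.2.** *Let $\mu\in\mathcal M$, and let $\nu$ be as in Theorem 2.2 with $\log Q\le C\log\Lambda$. Then $\mathcal F$ has a partition into at most $\exp(e^H)$ cells such that any $F,F'$ in one cell satisfy*
$$\nu\{x:\ |F-F'|\le10\eta\text{ on }\mathbb B(x,\rho)\}\ge3/4.$$

*Proof.* We average Taylor polynomials using an operator that moves points little and has nearly small rank.

Put $T=150K^2\log Q$ and $u=\rho^2/(16T)$. Let $X\sim\nu$, and obtain $X'$ from $X$ by the transition $S_u$. The spectral theorem, applied to the coordinate functions, gives $E|X-X'|^2\le2uT$. Define
$$Rf(x)=E\big[e^{-|x-X'|^2/2\rho^2}f(X')\mid X=x\big].$$
Then $\int(1-R1)\,d\nu\le1/16$, so $R1\ge1/2$ outside a set of measure $1/8$.

The Gaussian weight equals $\langle\phi(x),\phi(X')\rangle$, where
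$$\phi(x)=e^{-|x|^2/2\rho^2}\bigoplus_{j\ge0}\frac{(x/\rho)^{\otimes j}}{\sqrt{j!}}$$
is a unit vector. Thus $Rf=\langle\phi,S_u(f\phi)\rangle$. Define $R_0$ by keeping only the eigenvalues $\lambda_j\le\lambda$ in $S_u$, and only the degrees $j\le m$ in the left copy of $\phi$. On $\mathbb B(0,K)$ the discarded part of $\phi$ has squared norm at most $2^{-m}e^{K^2/\rho^2}$, by a Poisson tail bound. Hence $\|R_0\|\le1$ and
$$\|R-R_0\|\le e^{-u\lambda}+2^{-m/2}e^{K^2/2\rho^2},\qquad\operatorname{rank}R_0\le e^2(55Q)^{2\lambda}(D+1)^m,$$
where we used Lemma 2.3. We can therefore arrange
$$\|R-R_0\|\le\tfrac14\eta\Lambda^{-r},\qquad\log\operatorname{rank}R_0\le C(K/\rho)^2r\log^3\Lambda.$$

Let $\mathcal P$ be the space of polynomials of degree less than $r$. Its dimension is $J\le(D+1)^r$. By John's theorem it has a Euclidean norm lying between the sup norm on $\mathbb B(0,2K)$ and $\sqrt J$ times that norm. Let $\mathcal TF(x)\in\mathcal P$ be the Taylor polynomial of $F$ at $x$. Its norm is at most $\sqrt J\,r(3KB)^r\le\Lambda^r$.

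Apply $R$ and $R_0$ coordinatewise on $L^2(\nu;\mathcal P)$. The elements $R_0\mathcal TF$ lie in a ball of radius $\Lambda^r$ in a space of dimension $J\operatorname{rank}R_0$. Partition this ball into at most $(9\Lambda^r/\eta)^{J\operatorname{rank}R_0}\le\exp(e^H)$ sets of diameter at most $\eta/2$. This induces the partition of $\mathcal F$.

Let $G=F-F'$ for two members of one cell. Then $\|R\mathcal TG\|_{L^2}\le\eta$, so $|R\mathcal TG(x)|\le3\eta$ outside a set of measure $1/9$. For $y\in\mathbb B(x,\rho)$, Taylor's theorem gives
$$\big|[R\mathcal TG(x)](y)-G(y)R1(x)\big|\le2B^r\sup_{v\ge0}(v+\rho)^re^{-v^2/2\rho^2}\le2(2B\rho\sqrt r)^r=2\eta.$$
For $x$ outside the two exceptional sets, it follows that $|G(y)|\le10\eta$. ∎

The partition in Lemma 3.2 depends on the unknown manifold. We remove this circularity by increasing the scale in small steps. A description of the manifold on one window locates the next window, which then supplies the next partition.

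**Theorem 3.3.** *For each fixed $a\ge1$, the model $\mathcal M$ has a $\Lambda^{-a}$-net in $W_1$ whose cardinality $N$ satisfies*
$$\log\log N\le8\kappa K^2+CK^2B^2\Lambda^{C/r}\log^5\Lambda,$$
*where $C$ depends only on $a$.*

*Proof.* Put $\omega=L^6\eta^{1/4}$. Since $r\ge8$, we have $\rho\ge\eta^{1/8}\Lambda^{-2}$. We may thus choose $a_1$, depending only on $a$, so that $\omega\le\min(\rho/32,\Lambda^{-a}/4)$. Set
$$t_*=\min\Big(\frac{\rho^2}{128\log(1/\eta)},\frac1{4\kappa}\Big),\qquad j_*=\lceil L^3\rceil,\qquad h=t_*/j_*,\qquad t_j=jh.$$
Lemma 3.2 applies at each $t_j$, $1\le j\le j_*$, with $Q=K^2/h$.

*Step 1: nested partitions.* Consider pairs $(\mu,o)$ with $\mu\in\mathcal M$ and $o\in M$, and abbreviate $\nu_t=\nu_{o,t}$. Let $\mathfrak P_0$ group the pairs according to a partition of $\mathbb B(0,K)$ into at most $(5K/\eta)^D$ sets of diameter at most $\eta$, by the location of $o$.

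Given $\mathfrak P_{j-1}$, choose a reference pair in each cell, with windows $\nu^0_t$. Split the cell by applying Lemma 3.2, with the measure $\nu^0_{t_j}$, to both $\Phi$ and $U$. This defines $\mathfrak P_j$. After enlarging the constant in $H$, we have $\log|\mathfrak P_{j_*}|\le e^H$.

We prove by induction that any two pairs in one cell of $\mathfrak P_j$ satisfy
$$W_1(\nu_{t_j},\nu'_{t_j})\le\omega. \tag{9}$$
This is clear for $j=0$. Assume it for all smaller indices, and fix two pairs in one cell of $\mathfrak P_j$.

*Step 2: the coefficients agree with high probability.* Let $\Omega_\varrho$ be the set of $x\in\mathbb R^D$ such that $|\Phi-\Phi'|$ and $|U-U'|$ are at most $10\eta$ on $\mathbb B(x,\varrho)$.

Take $1\le i\le j$ and $t\in[t_{i-1},t_i]$, and let $\nu^0$ be the reference used at stage $i$. By construction, $\nu^0_{t_i}(\Omega_\rho)\ge1/2$. In time at most $h$, a solution of (8) moves by at most $Lh+\sqrt{2Dh}\le\rho/64$ on average. Together with (9) at index $i-1$, this gives $W_1(\nu_t,\nu^0_{t_i})\le\rho/16$. Markov's inequality then gives $\nu_t(\Omega_{3\rho/4})\ge1/4$.

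Under $\nu_t$, the distance to $\Omega_{3\rho/4}$ deviates from its mean by $\rho/4$, in either given direction, with probability at most $e^{-\rho^2/128t_*}\le\eta$. It vanishes with probability at least $1/4$, so its mean is at most $\rho/4$. Therefore
$$\nu_t(\Omega_{\rho/4})\ge1-\eta,\qquad0\le t\le t_j.$$

Let $x\in\Omega_{\rho/4}$, and let $G$ be $\Phi-\Phi'$ or $U-U'$. The cubic Taylor polynomial of $G$ at $x$ is bounded by $CB^4\eta$ on $\mathbb B(x,\eta^{1/4})$. So the first three derivatives of $G$ at $x$ are at most $CB^4\eta^{1/4}$. If also $x\in M$, then $\Phi'(x)\le10\eta$, so $\operatorname{dist}(x,M')^2\le20\eta$. Using the global bounds outside $\Omega_{\rho/4}$, we obtain
$$\int\Big(|b-b'|^2+\|\Pi-\Pi'\|_{HS}^2+\operatorname{dist}(\cdot,M')^2\Big)d\nu_t\le CL^2\eta^{1/2},\qquad0\le t\le t_j. \tag{10}$$
The right side does not involve $\omega$. This is why errors do not compound in the induction.

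*Step 3: the windows agree.* Let $\pi'$ be a measurable nearest point map onto $M'$. Let $X_t$ solve (8) from $o$. On $[t_{i-1},t_i]$, let $X'_t$ solve the primed equation from $\pi'X_{t_{i-1}}$ with the same Brownian motion. By Itô's formula and (10), the function $e(t)=E|X_t-X'_t|^2$ satisfies
$$e(t_{i-1})\le CL^2\eta^{1/2},\qquad \dot e\le CL^2e+CL^2\eta^{1/2}.$$
Since $L^2h\le1$, Gronwall's inequality gives $e(t_i)\le CL^2\eta^{1/2}$.

We have $|\pi'X_{t_i}-X'_{t_i}|\le2|X_{t_i}-X'_{t_i}|$. So the intrinsic $W_1$ distance on $M'$ between $\pi'_\#\nu_{t_i}$ and $(\pi'_\#\nu_{t_{i-1}})P'_h$ is at most $CKL\eta^{1/4}$. Applying $P'_{t_j-t_i}$ at most doubles it. Sum over $i$, include the initial error $|\pi'o-o'|\le2\eta$, and remove the last projection using (10). The result is
$$W_1(\nu_{t_j},\nu'_{t_j})\le Cj_*KL\eta^{1/4}\le\omega,$$
which proves (9).

*Step 4: from windows to $\mu$.* Let $o_1,\dots,o_m$ be independent with law $\mu$, where $m=\lceil\eta^{-2}e^{2K^2/t_*}\rceil$. By Lemma 2.1,
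$$E\int\Big(\frac1m\sum_ip_{t_*}(o_i,\cdot)-1\Big)^2d\mu\le\eta^2.$$
Hence some average of $m$ windows is within $K\eta$ of $\mu$ in $W_1$. Replace each window by a fixed representative of its cell in $\mathfrak P_{j_*}$. By (9) this costs at most $\omega$. There are at most $|\mathfrak P_{j_*}|^m$ resulting averages, and
$$\log m\le8\kappa K^2+C(K/\rho)^2\log\Lambda.$$
Moving the centers into $\mathcal M$ at most doubles the radius $\omega+K\eta\le\Lambda^{-a}/2$. ∎

### 3.3. Selecting the dimension

**Lemma 3.4.** *There is an absolute constant $a$ with the following property. Let $\mu,\mu'\in\mathcal M$, and let both $\sigma$ and $\sigma'$ satisfy*
$$\sigma^2D\le\frac{\Lambda^{-3a/r}}{rB^2}. \tag{11}$$
*If the corresponding laws of $Y$ are within $\Lambda^{-a}$ in $W_1$, then $d=d'$.*

*Proof.* Assume $v=\sigma^2-\sigma'^2\ge0$. Put $q=\lfloor r/2\rfloor$ and $s=\sigma'^2/2$. For $F\in\mathcal F$, let $\tilde F=\sum_{j<q}(-s\Delta)^jF/j!$. Integrating the identity
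$$\frac d{dw}\,e^{w\Delta}\sum_{j<q}\frac{(-w\Delta)^jF}{j!}=\frac{(-w)^{q-1}}{(q-1)!}\,e^{w\Delta}\Delta^qF$$
over $0\le w\le s$ gives
$$|E\tilde F(x+\sigma'Z)-F(x)|\le\frac{s^q}{q!}D^q(2q)!B^{2q}\le(q\sigma'^2DB^2)^q\le\Lambda^{-a}.$$
By (7) and (11), $\tilde F$ is $r^2B$-Lipschitz. Comparing its means under the two laws, with $X\sim\mu$ and $X'\sim\mu'$, we get
$$|EF(X+\sqrt vZ)-EF(X')|\le\zeta:=\Lambda^{4-a}. \tag{12}$$

For every orthogonal projection $P$, the following hold throughout $\mathbb R^D$:
$$\operatorname{tr}(P\nabla^2\Phi')\ge\operatorname{rank}P-d'-L\sqrt{\Phi'},\qquad|\nabla\Phi'|\le L\sqrt{\Phi'}. \tag{13}$$
Within distance $1/2$ of $M'$, compare with the nearest point, where $\nabla^2\Phi'=I-\Pi'$ and $\nabla\Phi'=0$. Elsewhere use $\Phi'\ge1/8$.

Let $\psi(w)=E\Phi'(X+\sqrt wZ)$. Taking $P=I$ in (13) gives $\dot\psi\ge\frac12(1-L\sqrt\psi)$. So $\dot\psi\ge1/4$ whenever $\psi\le1/(4L^2)$. By (12), $\psi(v)\le\zeta$, which is below this level if $a$ is large. Following $\psi$ backwards from $v$ shows that $v\le4\zeta$ and $E\Phi'(X)\le\zeta$. Applying (12) to $\Phi$ now gives
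$$E\Phi(X')\le\zeta+vDB^2\le5DB^2\zeta.$$

Finally, by (13),
$$0=\int\mathcal L\Phi'\,d\mu\ge d-d'-(L+L^2)\sqrt{E\Phi'(X)},$$
and the same holds with the two models exchanged. For large $a$ this forces $|d-d'|<1$. ∎

**Theorem 3.5.** *There is an estimator $\hat d$, depending only on $(D,K,\kappa,r,B)$, with the following property. For every $\mu\in\mathcal M$, every $\sigma$ satisfying (11) and every $0<\alpha<1$, we have $P(\hat d\ne d)\le\alpha$ whenever*
$$n\ge\exp\big(8\kappa K^2+CK^2B^2\Lambda^{C/r}\log^5\Lambda\big)\log(2/\alpha).$$

*Proof.* We use minimum distance selection, as in Yatracos (1985). Let $\epsilon=\Lambda^{-a}/4$, with $a$ from Lemma 3.4.

1. Using Theorem 3.3 and a grid for $\sigma$, choose admissible laws $\mathsf Q_1,\dots,\mathsf Q_N$ of $Y$ that form an $\epsilon$-net in $W_1$.
2. For each $j,l$, choose a 1-Lipschitz function $f_{jl}$ attaining $W_1(\mathsf Q_j,\mathsf Q_l)$. Let $\bar f_{jl}$ be its sample mean.
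3. Choose $i$ to minimize $\max_{j,l}|\int f_{jl}\,d\mathsf Q_i-\bar f_{jl}|$, and report the dimension belonging to $\mathsf Q_i$.

By Hoeffding's lemma and Gaussian concentration, each $f_{jl}(Y)$ is sub-Gaussian with variance proxy $2K^2$. So all sample means are within $\epsilon/2$ of their expectations, except with probability $2N^2e^{-n\epsilon^2/16K^2}\le\alpha$.

On this event, a net point within $\epsilon$ of the true law has criterion at most $3\epsilon/2$. The selected law is then within $3\epsilon$ of that net point, and within $4\epsilon$ of the truth. Lemma 3.4 gives $\hat d=d$. ∎

For the Gevrey model, let $n^*$ be the least sample size at which some estimator returns $d$ with probability at least $2/3$, uniformly over the model and over $\sigma\sqrt D\le c_A\log^{-3/2}D$.

**Theorem 3.6.** *There are absolute constants $A_1,K_0,c>0$ such that, for each $A\ge A_1$, there are $c_A,C_A>0$ for which*
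$$cK^2(\kappa+\log D)\le\log n^*\le8\kappa K^2+C_AK^2\log^7D$$
*whenever $K_0\le K\le D^{1/20}$ and $0\le\kappa K^2\le D$. The lower bound holds already for $\sigma=0$.*

*Proof of the upper bound.* Take $r=\lfloor\log(e^8DKA)\rfloor$ and $B=Ar$. The Gevrey model is then contained in $\mathcal M$, and $r\le\log\Lambda\le2r$. Thus $\Lambda^{C/r}$ is bounded, and (11) holds if $c_A$ is small. Apply Theorem 3.5. ∎

The lower bound is proved in Section 4.2.

## 4. Examples

Example 1 illustrates the role of the matrix weight. Examples 2 and 3 give the two terms of the lower bound.

### *4.1. A manifold with many scales*

**Example 1: A product of spheres**

Let $M=S^1\times S^2\times S^4\times\cdots\times S^{2^J}$ with the uniform measure. Here $\kappa=0$ and $K^2\asymp\log d$. The spectral gap is 1, and a coordinate on the circle factor does not concentrate.

A 1-Lipschitz map on $M$ can have ordinary Dirichlet energy $d$. A factor of dimension about $\sqrt d$ already gives $e^{c\sqrt d}$ Laplace eigenvalues below $d$. Truncating the Laplace spectrum at that level thus keeps at least $e^{c\sqrt d}$ functions. At fixed accuracy, Corollary 2.4 keeps $e^{O(\log^3d)}$.

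### *4.2. Two families that hide their dimension*

Let $S\subset\mathbb R^{d+1}$ be a sphere of radius $R\ge1$ centered at the origin. For $u\in S$ we use the chart $\xi_u(v)=R(u+v)/|u+v|$, where $v\perp u$ and $|v|\le1/2$.

**Lemma 4.1.** *Let $g:S\to\mathbb R^D$ and $w:S\to[0,A_0]$. Suppose that the $j$th derivatives of $g\circ\xi_u$ and $w\circ\xi_u$ are at most $A_0^jj!^2$ for all $u$ and $j\ge1$, and that*
$$|g(u)-g(u')|\ge\min(1,|u-u'|)/A_0.$$
*There is $A$, depending only on $A_0$, such that the following holds for $\ell\ge A$ and $D\ge Ad$. The image under $\ell g$ of the probability measure proportional to $e^{-dw}\mathrm{vol}_S$ satisfies the reach and smoothness conditions of the Gevrey model with constant $A$. It satisfies (1) with $\kappa=Ad/\ell^2$.*

*Proof.* Constants here depend only on $A_0$. Gevrey bounds are preserved by products, composition and the implicit function theorem (Komatsu 1979). The resulting constants do not depend on dimension. Indeed, Faà di Bruno's formula bounds the operator norms by the same polynomials with nonnegative coefficients as in one variable.

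The distance of $g(u')-g(u)$ from the tangent space at $g(u)$ is at most $C|g(u')-g(u)|^2$. For $|u-u'|\le1/4$ this follows from Taylor's theorem, and otherwise from $|g(u')-g(u)|\ge c$. By Federer (1959, Theorem 4.18), $g(S)$ has reach at least $c$.

Write $\gamma=g\circ\xi_u$. The parameter $v(y)$ of the point nearest to $y$ solves $\nabla\gamma(v)^T(\gamma(v)-y)=0$. For $y$ within a small distance $c_0$ of $g(S)$, the $v$-derivative of this equation is bounded below. Hence $v(y)$ and the squared distance satisfy Gevrey bounds on this tube.

Up to an additive constant,
$$V=d\cdot w\circ\xi_u+\tfrac12\log\det(\nabla\gamma^T\nabla\gamma)-\tfrac12\log\det(\nabla\xi_u^T\nabla\xi_u).$$
The function $d^{-1}\log\det$ has dimension-free analytic bounds on uniformly positive, bounded matrices. So $V/d$ is bounded and satisfies Gevrey bounds, as does its extension by the nearest point map.

Dilate by $\ell\ge1/c_0$. Then obtain $\Phi$ and $U$ by using a Gevrey cutoff between distances $1/2$ and $3/4$, with outer values $1/8$ and $0$. Before dilation, the Gauss equation and the bounds on $V$ give $\mathrm{Ric}+\nabla^2V\ge-Cd$. Dilation divides this by $\ell^2$. ∎

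In the next two examples we construct priors on models of dimensions $d_1$ and $2d_1$ under which the laws of the sample are within $0.1$ in total variation. No estimator can then be right with probability $2/3$ on both. Taking $K_0$ large makes $D$ large as well.

**Example 2: A bent sphere**

Let $d_1=\lfloor\sqrt D\rfloor$ and $d\in\{d_1,2d_1\}$. Let $k$ be odd, with $11\le k\le D^{1/10}$. On the sphere $S$ of radius $\sqrt k$, put
$$\psi(u)=(u/\sqrt k)^{\otimes k},\qquad g=\Gamma\psi,\qquad w=0,$$
where $\Gamma$ has $D$ rows and independent $N(0,1/D)$ entries.

The map $\psi$ is an isometric immersion. If $u,u'$ make an angle $\theta$, then
$$|\psi(u)-\psi(u')|^2=2-2\cos^k\theta\ge\tfrac12\min(1,|u-u'|^2).$$
Also $\psi\circ\xi_u(v)=(u+v)^{\otimes k}(k+v\cdot v)^{-k/2}$ is holomorphic with norm at most 3 for complex $|v|\le1$. By Cauchy's estimates its derivatives on the chart are at most $C^jj!$.

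Let $\delta=c_1/k$, with $c_1$ a small absolute constant. We claim that, with probability at least $0.98$, $\Gamma$ preserves squared norms within $1\pm\delta$ on the symmetric tensor power $\mathrm{Sym}^k(E)$ for every 5-dimensional $E\subset\mathbb R^{d+1}$.

For a fixed $E$ this space has dimension at most $(k+1)^5$, so the statement with $\delta/2$ fails with probability at most $2e^{-c\delta^2D}$ (Vershynin 2018, Theorem 4.6.1). With probability $0.99$ we have $\|\Gamma\|_{HS}^2\le100(d+1)^k$. It then suffices to check a net of isometries $\mathbb R^5\to\mathbb R^{d+1}$ of mesh $\delta/(Ck(d+1)^k)$. The logarithm of its size is $O(dk\log D)=o(\delta^2D)$, which proves the claim.

On this event, $g$ satisfies the hypotheses of Lemma 4.1 with an absolute $A_0$. To see this, note that chords and repeated directional derivatives of $\psi$ lie in spaces $\mathrm{Sym}^k(E)$, and that a symmetric multilinear map on Euclidean space attains its norm on the diagonal.

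At the center of a chart, each entry of the induced metric, and of its first two derivatives in unit directions, is a bounded sum of inner products within one such space. These therefore differ from their round values by $O(\delta)$. The coordinate formulas for curvature and for $V$ give
$$\mathrm{Ric}+\nabla^2V\ge(d-1)/k-Cd\delta\ge0.$$
Take $\ell$ to be the absolute constant from Lemma 4.1, and let $k$ be the largest odd integer with $2\pi\ell\sqrt k\le K$. The resulting measure lies in the Gevrey model with $\kappa=0$.

Now average over $\Gamma$, at first without conditioning on the event. Given latent points $u_1,\dots,u_n$, the $D$ coordinates of the sample are independent $N(0,\ell^2G/D)$ vectors, where $G_{ij}=\cos^k\theta_{ij}$. If $\|G-I\|_{HS}\le1/2$, the Kullback–Leibler divergence from the law with $G=I$ is at most $\frac D2\|G-I\|_{HS}^2$. In every case the total variation distance is thus at most $2\sqrt D\|G-I\|_{HS}$.

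Since $E\cos^{2k}\theta_{12}\le(2k/d)^k\le D^{-k/3}$, the expected distance is at most $2nD^{1/2-k/6}$. This is below $0.01$ for $n\le D^{k/12}$. Conditioning on the good event adds at most $0.02$. The law with $G=I$ is the same for both dimensions, so
$$\log n^*\ge cK^2\log D. \tag{14}$$

**Example 3: A sphere with many caps**

Let $d_1=\lfloor c_2\kappa K^2\rfloor$ and $d\in\{d_1,2d_1\}$, with $c_2$ a small absolute constant. We show that $\log n^*\ge c\kappa K^2$. By (14), we may assume that $d_1$ exceeds a large constant.

On the unit sphere, a cap $\{u\cdot z>1/2\}$ has measure at most $e^{-d/8}$. A greedy choice gives $N=\lfloor e^{d/8}\rfloor$ points $z_i$ with pairwise inner products at most $1/2$. The caps $\{u\cdot z_i>0.9\}$ are disjoint.

Let $\chi_1,\chi_2,\chi_3$ be fixed Gevrey step functions that rise from 0 to 1 on $[0.90,0.92]$, $[0.93,0.95]$ and $[0.96,0.98]$ respectively. Let $O_i$ be independent uniformly random isometries from $\mathbb R^{d+1}$ into $\mathbb R^m$, where $m=\lfloor D/2\rfloor$. Define
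$$e(u)=1-\sum_i\chi_2(u\cdot z_i),\qquad g(u)=\Big(\sum_i\chi_1(u\cdot z_i)O_iu,\ e(u)u,\ e(u),\ 0\Big)\in\mathbb R^D,$$
$$w(u)=C_1\Big(1-\sum_i\chi_3(u\cdot z_i)\Big).$$
At most one term of each sum is nonzero at any point. So $g$ and $w$ have absolute Gevrey bounds.

A union bound over $1/4$-nets shows that $\|O_i^TO_j\|\le1/2$ for all $i\ne j$, except with probability $N^29^{2d+2}e^{-m/32}\le0.01$. Here we used $d\le2c_2D$. On this event $|g(u)-g(u')|\ge|u-u'|/4$, as the following two cases show.

- If $e(u)\ge1/2$, use $e(u)|u-u'|\le|e(u)u-e(u')u'|+|e(u)-e(u')|$. The case $e(u')\ge1/2$ is symmetric.
- Otherwise the first blocks are $O_iu$ and $O_ju'$. Their distance is $|u-u'|$ if $i=j$, and at least 1 if $i\ne j$.

Apply Lemma 4.1 with $\ell=K/C_2$, where $C_2$ is large enough that the image has diameter at most $K$ and lies in $\mathbb B(0,K)$. For small $c_2$ we have $Ad/\ell^2\le\kappa$ and $D\ge Ad$. So the measure lies in the Gevrey model.

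Each cap $\{u\cdot z_i>0.98\}$ has uniform measure at least $e^{-Cd}$. For large $C_1$, a latent point therefore falls in one of the caps $\{u\cdot z_i>0.96\}$ except with probability $e^{-d}$. These caps are equally likely, and on the $i$th one $g(u)=(O_iu,0)$.

If the latent points lie in distinct caps, averaging over the $O_i$ makes the observations independent and uniform on the sphere of radius $\ell$ in $\mathbb R^m\times\{0\}$. This law does not depend on $d$. The sample law is within $ne^{-d}+n^2/N+0.01$ of it, which is below $0.05$ for $n\le e^{d_1/20}$. Hence $\log n^*\ge c\kappa K^2$. Together with (14), this completes the proof of Theorem 3.6. ∎

## 5. Summary and discussion

For closed connected Gevrey smooth manifolds, in the range of Theorem 3.6, the logarithm of the sample size needed to find the dimension is of order $K^2(\kappa+\operatorname{polylog}D)$. Under nonnegative curvature and bounded diameter, the exact dimension can be found long before any two observations are close. The noise level need not be known, provided it is below the stated bound. No concentration of $\mu$ is assumed.

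Three questions remain open.

- The estimator searches a very large net. Our results concern information only, and it is natural to ask which subclasses admit an efficient method.
- Theorem 2.2 and Corollary 2.4 need no quantitative smoothness, but Theorem 3.5 does. With $r$ derivatives, $\kappa=0$ and fixed $K,B$, it gives $\log n\le D^{O(1/r)}\operatorname{polylog}D$. We do not know whether a fixed $r$ already allows a quasi-polynomial bound.
- For $\kappa=0$, the powers of $\log D$ in the upper and lower bounds do not match.
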